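# Principal Expectile Components in High Dimensions: A Sharp Threshold for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal expectile component (PEC) is the direction in which the data have the largest $\tau$-variance. Tran, Osipenko and Härdle (2014) proved that its sample version is consistent when the dimension and the level $\tau$ are fixed. We let the dimension grow and $\tau$ tend to one. For a low-dimensional signal with Weibull-type tails and Gaussian noise with general covariance, we find the exact threshold for consistency, including its constant. If the signal has Gaussian-type or heavier tails, the transition is all-or-nothing: above the threshold, the sample PEC is asymptotically orthogonal to the signal. For Gaussian data with eigenvalues $\lambda_j$, the threshold is
$$\sum_{j\ge2}\frac{\lambda_j}{\lambda_1-\lambda_j}=2n(1-\tau)\log\frac1{1-\tau},$$
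and we determine the rate of convergence below it. The proof shows that, to first order, the sampling error of the maximal $\tau$-variance is produced by a single observation.

**Keywords:** principal components; asymmetric norm; expectile; high dimension; phase transition.

**JEL Classification:** C13, C38, C55.

## 1 Introduction

Principal component analysis (PCA) describes how data vary around their mean. In risk management and climatology, the tails often matter more. For this purpose Tran, Osipenko and Härdle (2014) replaced the variance by the $\tau$-variance
$$\mathrm{Var}_\tau(\xi)=\min_a \mathsf E\{\tau(\xi-a)_+^2+(1-\tau)(\xi-a)_-^2\}.$$
The minimizer $a$ is the $\tau$-expectile of Newey and Powell (1987). The PEC of $Y\in\mathbb R^p$ is a unit vector $\phi$ maximizing $\mathrm{Var}_\tau(\phi^\top Y)$. Their main statistical result, Theorem 4.2, says that a unique PEC is the almost sure limit of the sample PECs when $p$ and $\tau$ are fixed and $Y$ has two moments. The journal version of that paper is Tran et al. (2019).

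The method is intended for large $p$ and for $\tau$ near one. In the original weather application there are 159 curves on 365 days and $\tau=0.95$, so $n(1-\tau)$ is about eight. One would therefore like to know how large a dimension is compatible with how extreme a level.

For classical PCA the role of the dimension is well understood, see Baik, Ben Arous and Péché (2005), Paul (2007) and Jirak and Wahl (2023). Bickel, Kur and Nadler (2018) show that projection pursuit finds spurious structure in Gaussian data unless $p/n\to0$. Bartl and Mendelson (2022) and Boedihardjo (2024) bound the Wasserstein error of all one-dimensional projections simultaneously. Such bounds control the $\tau$-variance at a fixed level, but they do not locate a threshold as $\tau\to1$. Drees and Sabourin (2021) and Butsch and Fasen-Hartmann (2025) study a different method, PCA of the angles of regularly varying extremes. We know of no earlier threshold or rate for the PEC with growing dimension and level.

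Our contribution is to find both. Section 2 collects the tools. Section 3 treats a fixed level by standard arguments and recovers the theorem of Tran, Osipenko and Härdle as a special case. Section 4 proves the main result, the exact threshold at extreme levels. Section 5 gives the rate of convergence for Gaussian data. Section 6 summarizes and states what remains open.

## 2 Expectiles and $\tau$-variance

### 2.1 Definitions

Since $\mathrm{Var}_\tau(-\xi)=\mathrm{Var}_{1-\tau}(\xi)$, we take $\tau\ge1/2$. Put
$$\kappa=\frac{\tau}{1-\tau},\qquad m=\frac n\kappa,\qquad L=\log\kappa .$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The variables $G\in\mathbb R$ and $g\in\mathbb R^n$ are standard Gaussian. "With high probability" means with probability tending to one.

Throughout, $Y=(X,Z)\in\mathbb R^d\times\mathbb R^{p-d}$. The *signal* $X$ has a fixed law with mean zero and $0<\mathsf E|X|^2<\infty$. The *noise* $Z\sim\mathrm N(0,\Sigma)$ is independent of $X$. The quantities $p$, $\Sigma$ and $\tau$ may depend on $n$. The matrix $\mathbf Y=(\mathbf X,\mathbf Z)$ has $n$ independent rows $Y_i=(X_i,Z_i)$ distributed as $Y$, where the $X_i$ form one infinite sequence. We split unit vectors as $\phi=(v,z)$, identify $v$ with $(v,0)$, and put $\sigma(z)^2=z^\top\Sigma z$. The PEC respects translations and rotations, so these coordinates need not be known.

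Let $Q(\xi)=\mathrm{Var}_\tau(\xi)/(1-\tau)$. Write $Q(\phi)$ for $Q(\phi^\top Y)$, and $e(\phi)$ for the expectile of $\phi^\top Y$. For $y\in\mathbb R^n$, the empirical version is
$$Q_n(y)=\min_a\Big\{\frac{\kappa-1}{n}|(y-a)_+|^2+\frac1n|y-a|^2\Big\},\tag{1}$$
with minimizer $\hat e(y)$. A *sample PEC* $\hat\phi=(\hat v,\hat z)$ is any measurable global maximizer of $Q_n(\mathbf Y\phi)$ on the unit sphere.

### 2.2 Properties

By differentiation, $\hat e(y)$ is the zero of
$$\Psi(a)=\frac{\kappa-1}n\sum_i(y_i-a)_++\bar y-a,\tag{2}$$
which has slope at most $-1$. In the same way, a centered $\xi$ with expectile $e$ satisfies
$$e=(\kappa-1)\mathsf E(\xi-e)_+,\qquad Q(\xi)=e^2+\mathrm{Var}(\xi)+(\kappa-1)\mathsf E(\xi-e)_+^2.\tag{3}$$

**Proposition 2.1.** *Let $u(y)=\{y-\hat e(y)\}_+/m-\{y-\hat e(y)\}_-/n$.*

1. *$\sqrt{Q_n}$ is convex, positively homogeneous and $m^{-1/2}$-Lipschitz.*
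2. *If $\sum_iu_i=0$, then $Q_n(y)\ge 2u^\top y-m|u_+|^2-n|u_-|^2$. For $u=u(y)$ we have $\sum_iu_i=0$ and $Q_n(y)=u^\top y=m|u_+|^2+n|u_-|^2$.*
3. *If $y=\mathbf Xv$ with $|v|=1$ and $Q_n(y)>0$, then*
$$Q_n(\mathbf Y\hat\phi)\ge Q_n(y)+|\mathbf Z^\top u(y)|^2/Q_n(y).$$

*Proof.* The number $\sqrt{Q_n(y)}$ is the minimum over $a$ of the asymmetric norm $(|w_+|^2/m+|w_-|^2/n)^{1/2}$ at $w=y-a$. This gives the first claim. For the second, write $u^\top y=u^\top\{y-\hat e(y)\}$ and complete the square in each coordinate. The identities follow from (2). For the third, apply the second claim to $tu(y)$ and $\phi=\mathbf Y^\top u(y)/|\mathbf Y^\top u(y)|$. Optimizing over $t>0$ gives $Q_n(\mathbf Y\phi)\ge|\mathbf Y^\top u(y)|^2/Q_n(y)$. Finally, $|\mathbf X^\top u(y)|\ge u(y)^\top y=Q_n(y)$. ∎

We use two classical facts, see Adler and Taylor (2007, Chapter 2) and Boucheron, Lugosi and Massart (2013). First, a $\sigma$-Lipschitz function of a standard Gaussian vector has variance at most $\sigma^2$, and it deviates from its mean by more than $\sigma t$ with probability at most $2\exp(-t^2/2)$. Second, if two Gaussian processes have the same mean function, the one whose increments have smaller variances has the smaller expected supremum (Sudakov–Fernique).

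The next lemma is a form of the inequality of Chevet (1978) and Gordon (1985).

**Lemma 2.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz. Let $B$ be a nonempty bounded set on which $\sigma(z)\le\sigma$. Then $M=\sup_{z\in B}f(\mathbf Zz)$ satisfies*
$$\mathsf EM\le\mathsf Ef(\sigma g)+\mathsf E\sup_{z\in B}z^\top Z_1+\sigma,\qquad \mathsf P(|M-\mathsf EM|>\sigma t)\le2\exp(-t^2/2).$$

*Proof.* Write $f(y)=\sup_w\{w^\top y-f^*(w)\}$, where $w$ ranges over a subset of the unit ball. Let $\tilde w=(w,\sqrt{1-|w|^2})$, and append an independent row to $\mathbf Z$ to get $\tilde{\mathbf Z}$. By Jensen's inequality,
$$\mathsf EM\le\mathsf E\sup_{w,z}\{\tilde w^\top\tilde{\mathbf Z}z-f^*(w)\}.$$
The increments of this process have variance
$$\sigma(z-z')^2+(z^\top\Sigma z')|\tilde w-\tilde w'|^2\le\sigma(z-z')^2+\sigma^2|\tilde w-\tilde w'|^2 .$$
The right side is the increment variance of $z^\top Z_1+\sigma\tilde w^\top\tilde g-f^*(w)$, where $\tilde g\in\mathbb R^{n+1}$ is standard Gaussian and independent of $Z_1$. Sudakov–Fernique gives the first bound. The second is Gaussian concentration. ∎

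Taking $f=|\cdot|$ gives
$$\|\mathbf Z\|\le\|\Sigma\|^{1/2}\{\sqrt n+O_P(1)\}+\sqrt{\operatorname{tr}\Sigma}.\tag{4}$$

## 3 Principal expectile components at a fixed level

**Proposition 3.1.** *Fix $\tau$ and let $\|\Sigma\|$ be bounded. Let $Q_X$ be the maximum of $Q(v^\top X)$ over $|v|=1$, and $\mathcal V_\tau$ the set of maximizers. Suppose that for each $\varepsilon>0$,*
$$\limsup_n\ \sup\{Q(\phi):\operatorname{dist}(\phi,\mathcal V_\tau)\ge\varepsilon\}<Q_X .$$
*If $\operatorname{tr}\Sigma/n\to0$, then $\operatorname{dist}(\hat\phi,\mathcal V_\tau)\to0$ almost surely. Otherwise this fails even in probability.*

When $p=d$ the hypothesis holds by continuity, and we recover Theorem 4.2 of Tran, Osipenko and Härdle (2014).

*Proof.* Suppose $\operatorname{tr}\Sigma/n\to0$. The pairs $(v,\sigma(z))$ lie in a fixed compact set. Cover it by finitely many compact cells of diameter at most $\eta$. In each cell choose $(v_0,\sigma_0)$ with $\sigma_0$ maximal.

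Apply Lemma 2.1, conditionally on $\mathbf X$, to $f(y)=\{mQ_n(\mathbf Xv_0+y)\}^{1/2}$. By the Borel–Cantelli lemma, almost surely and uniformly on the cell,
$$Q_n(\mathbf Y\phi)^{1/2}\le\{\mathsf E_gQ_n(\mathbf Xv_0+\sigma_0g)\}^{1/2}+\eta\|\mathbf X\|/\sqrt m+o(1).$$
Insert the population expectile in (1) and use the strong law. The limit superior of the right side is then at most $Q(v_0^\top X+\sigma_0G)^{1/2}+C\eta$. Since $Q(v^\top X+\sigma G)^{1/2}$ is Lipschitz in $(v,\sigma)$, we get $\sup_\phi\{Q_n(\mathbf Y\phi)-Q(\phi)\}\le o(1)$.

For $v\in\mathcal V_\tau$ we have $Q_n(\mathbf Xv)\to Q_X$ almost surely, because the convex functions of $a$ in (1) converge pointwise to a coercive limit. Consistency follows.

Now suppose $\ell=\operatorname{tr}\Sigma/n$ is bounded away from zero along a subsequence. Let $y=\mathbf Xv$ maximize $Q_n(\mathbf Xv)$ over unit $v$, and put $u=u(y)$. Then $Q_n(y)\to Q_X$ and $Q_n(y)\le n|u|^2$. Given $\mathbf X$, the vector $\mathbf Z^\top u/|u|$ is $\mathrm N(0,\Sigma)$. Hence Proposition 2.1(3) gives
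$$Q_n(\mathbf Y\hat\phi)-Q_n(y)\ge\ell\{1-o_P(1)\}.$$
By Proposition 2.1(1) and (4), with high probability all $\phi$ with $|z|\le\varepsilon$ satisfy $Q_n(\mathbf Y\phi)-Q_n(y)\le C\varepsilon(1+\ell)$. Thus $|\hat z|>\varepsilon$ with high probability if $\varepsilon$ is small. ∎

## 4 Principal expectile components at an extreme level

From now on,
$$\tau\to1,\qquad n(1-\tau)\to\infty .\tag{5}$$
Equivalently, $\kappa\to\infty$ and $m\to\infty$. No relation between these two rates is assumed.

### 4.1 The threshold

Let $q_v(t)$ be the quantile of $v^\top X$ at level $1-\exp(-t)$. We say that $X$ has *Weibull-type tails of index* $\beta\in(0,\infty)$ if
$$\alpha(v)=\lim_{t\to\infty}t^{-1/\beta}q_v(t)$$
exists and is finite for all $v\in\mathbb R^d$, and is not identically zero. Gaussian vectors and finite Gaussian mixtures have $\beta=2$. Centered exponential, gamma, Laplace and logistic variables have $\beta=1$.

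The function $\alpha$ is nonnegative and positively homogeneous, and we show below that it is continuous. Let $\alpha_*$ be its maximum on the unit sphere and $\mathcal V$ the set of maximizers. Define
$$b=\alpha_*L^{1/\beta},\qquad\theta=\min(1,2/\beta),\qquad\lambda=\frac{\theta b^2}{2L}.$$
The number $\lambda$ plays the part of the leading eigenvalue.

**Theorem 4.1.** *Assume (5). Let $X$ have Weibull-type tails of index $\beta$, and suppose $\|\Sigma\|\le(1-\delta)\lambda$ for a fixed $\delta\in(0,1)$. Then the distance from any population PEC to $\mathcal V$ tends to zero. Put*
$$\gamma=\frac{\operatorname{tr}\{\Sigma(I-\Sigma/\lambda)^{-1}\}}{mb^2}.$$

1. *If $\limsup\gamma<1$, then $\operatorname{dist}(\hat\phi,\mathcal V)\to0$ in probability.*
2. *If $\liminf\gamma>1$, then there is $c>0$ such that $|\hat z|\ge c$ with high probability. In particular, $\hat\phi$ is inconsistent.*
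3. *If $\liminf\gamma>1$ and $\beta\le2$, then $\hat v\to0$ in probability.*

For example, let $X$ be a centered standard exponential variable and $\Sigma=\sigma^2I$ with $\sigma$ fixed. The threshold is $p\sigma^2=n(1-\tau)\log^2(1-\tau)$. Below it the sample PEC finds $X$, even when $\sigma>1$ and the first classical component is pure noise. Above it the sample PEC is asymptotically orthogonal to $X$.

The proof has three steps. We express the empirical maximum through the population criterion and one observation. We then evaluate the population criterion. What remains is an eigenvalue problem with a rank-one perturbation.

### 4.2 The effect of one observation

The first step needs only that the term $e^2$ dominates in (3).

**Theorem 4.2.** *Assume (5). Let $Q^*=\max_\phi Q(\phi)$, and suppose $\max_\phi\{Q(\phi)-e(\phi)^2\}=o(Q^*)$. Then for any deterministic nonempty compact subsets $A=A_n$ of the unit sphere,*
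$$\max_{\phi\in A}Q_n(\mathbf Y\phi)=\max_{\phi\in A}\Big\{Q(\phi)+\frac{(z^\top Z_1)_+^2}{m}\Big\}+o_P\Big(Q^*+\frac{\operatorname{tr}\Sigma}m\Big).$$

Domination by a single entry is familiar for heavy-tailed random matrices, see Auffinger, Ben Arous and Péché (2009). Here $Z_1$ is a typical Gaussian observation, and its influence comes from the weight $\kappa$.

*Proof.* Rescale $Y$ so that $Q^*+\operatorname{tr}\Sigma/m=1$. By (3) there is $\eta\to0$ such that, for all unit $\phi$,
$$0\le e(\phi)\le1,\qquad\mathrm{Var}(\phi^\top Y)\le\eta,\qquad\kappa\,\mathsf E\{\phi^\top Y-e(\phi)\}_+^2\le\eta.\tag{6}$$
Put $\sigma_*^2=\|\Sigma\|\le\eta$. Apply (6) to the $2d$ signed coordinate vectors of $\mathbb R^d$ and to a top eigenvector of $\Sigma$. This gives
$$\mathsf E|X|^2\le d\eta,\qquad\kappa\,\mathsf E(|X|-\sqrt d)_+^2\le2d\eta,\qquad\kappa\,\mathsf E(\sigma_*G-1)_+^2\le\eta.\tag{7}$$
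Since $\operatorname{tr}\Sigma\le m=o(n)$, (4) and (7) give $\|\mathbf Y\|=o_P(\sqrt n)$. Thus, uniformly in $\phi$ and in bounded $a$,
$$Q_n(\mathbf Y\phi)\le a^2+|(\mathbf Y\phi-a)_+|^2/m+o_P(1).\tag{8}$$

*Upper bound.* Fix $\varepsilon\in(0,1)$. Partition $A$ into cells on which $v$ and $e(\phi)$ vary by at most $\varepsilon$, and $\sigma(z)$ varies by at most $\varepsilon\sigma_*$. The number of cells can be bounded in terms of $\varepsilon$ and $d$.

Take a cell $B$ and a point $\phi_0=(v_0,z_0)\in B$. Set $a_0=e(\phi_0)+\varepsilon$ and $a=a_0+\varepsilon\sqrt d$. For $\phi\in B$,
$$(\phi^\top Y_i-a)_+\le(v_0^\top X_i+z^\top Z_i-a_0)_++\varepsilon(|X_i|-\sqrt d)_+ .$$
By (7), the last terms form a vector of norm $o_P(\sqrt m)$.

Apply Lemma 2.1, conditionally on $\mathbf X$, with $f(y)=|(\mathbf Xv_0+y-a_0)_+|$ and $\sigma=\sigma(z_0)+\varepsilon\sigma_*$. Averaging over both $\mathbf X$ and $g$,
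$$\mathsf Ef(\sigma g)\le\big[n\mathsf E\{\phi_0^\top Y-e(\phi_0)\}_+^2\big]^{1/2}+\varepsilon\big[n\mathsf E(\sigma_*G-1)_+^2\big]^{1/2}\le2\sqrt{\eta m}.$$
Also, $\sup_Bz^\top Z_1$ is within $O_P(\sigma_*)$ of its mean. Therefore
$$\sup_{\phi\in B}|(\mathbf Y\phi-a)_+|\le\sup_{\phi\in B}(z^\top Z_1)_++o_P(\sqrt m).$$
Now $|Z_1|^2=O_P(m)$, and $a^2\le Q(\phi)+C_d\varepsilon$ throughout $B$. Substitute into (8), maximize over the cells and let $\varepsilon\downarrow0$.

*Lower bound.* Let $\phi_1=(v_1,z_1)$ maximize the right side of the claim, chosen as a measurable function of $Z_1$. Put $y=\mathbf Y\phi_1$ and $e_1=e(\phi_1)$. Given $Z_1$, the variables $y_2,\dots,y_n$ are i.i.d. By (3) and (6), the sum
$$\frac{\kappa-1}n\sum_{i\ge2}(y_i-e_1)_+$$
has conditional mean $(1-1/n)e_1$ and conditional variance at most $\eta/m$. As $\bar y=o_P(1)$, we get $\Psi(e_1)\ge-o_P(1)$. By (2), $\hat e=\hat e(y)\ge e_1-o_P(1)$.

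Next, $|y-\hat e|/\sqrt n=|\hat e|+o_P(1)$, so the upper bound implies $\hat e=O_P(1)$. Keeping one term of the first sum in (1),
$$Q_n(y)\ge e_1^2+(1-1/\kappa)(y_1-\hat e)_+^2/m-o_P(1).$$
Here $y_1-\hat e=z_1^\top Z_1+O_P(1)$ and $e_1^2=Q(\phi_1)-o(1)$. Since $m\to\infty$, the claim follows. ∎

### 4.3 Proof of the threshold

We need one more lemma. Put $\bar\alpha=\alpha/\alpha_*$ and $s(z)^2=\theta\sigma(z)^2/\lambda=2L\sigma(z)^2/b^2$. Define
$$k(\phi)=\max_{0\le t\le1}\{\bar\alpha(v)t^{1/\beta}+s(z)\sqrt{1-t}\}.$$
On $[0,1]$ we have $t^{2/\beta}+\theta(1-t)\le1$. So the Cauchy–Schwarz inequality gives, for unit $\phi$,
$$k(\phi)^2\le\bar\alpha(v)^2+z^\top\Sigma z/\lambda\le1.\tag{9}$$

**Lemma 4.1.** *Under the assumptions of Theorem 4.1, $\alpha$ is continuous, and both $e(\phi)/b$ and $\sqrt{Q(\phi)}/b$ equal $k(\phi)+o(1)$ uniformly on the unit sphere.*

*Proof.* The union bound gives $q_{v+w}(t)\le q_v(t+\log2)+q_w(t+\log2)$. A union bound over the signed coordinates gives $q_w(t)\le C|w|t^{1/\beta}$ for $t\ge1$. Hence $\alpha$ is Lipschitz. By passing to a finite net, the limit defining $\alpha$ is uniform on the unit ball.

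Moreover, $q_v(t)$ is nondecreasing in $t$, and $q_v(1)$ is bounded below by Chebyshev's inequality. So for each $\varepsilon>0$, all $t>0$ and all $|v|\le1$,
$$q_v(t)\le\{\alpha(v)+\varepsilon\alpha_*\}t^{1/\beta}+C_\varepsilon,\qquad q_v(t+1)\ge\{\alpha(v)-\varepsilon\alpha_*\}t^{1/\beta}-C_\varepsilon .$$
The quantiles of $G$ obey the same bounds with $\beta=2$ and $\alpha=\alpha_*=\sqrt2$. Represent $v^\top X$ and $G$ as their quantile functions evaluated at independent standard exponential variables $T_1$ and $T_2$. Then $\xi=\{v^\top X+\sigma(z)G\}/b$ has the law of $\phi^\top Y/b$. All estimates below are uniform in $\phi$.

Put $T=T_1+T_2$ and $\nu=\max(1/\beta,1/2)$. Then
$$\xi\le(\bar\alpha+\varepsilon)(T_1/L)^{1/\beta}+(s+\varepsilon)(T_2/L)^{1/2}+o(1)\le(k+2\varepsilon)\max(1,T/L)^\nu+o(1).$$
So for some $\varepsilon'>0$ and large $n$, the event $\xi>k+3\varepsilon$ forces $T>(1+\varepsilon')L$. Since $T$ has density $t\exp(-t)$ and $\kappa=\exp(L)$, we get $\kappa\mathsf E(\xi-k-3\varepsilon)_+^2\to0$. Also $\mathrm{Var}(\xi)\to0$. Using $a=k+3\varepsilon$ in the definition of $Q$ gives $Q(\xi)\le(k+3\varepsilon)^2+o(1)$.

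Conversely, let $t$ attain the maximum defining $k$. The event
$$T_1>(1-\varepsilon')tL+1,\qquad T_2>(1-\varepsilon')(1-t)L+1$$
has probability $\exp(-2)\kappa^{\varepsilon'-1}$. On it $\xi\ge k-3\varepsilon$, provided $\varepsilon'$ is small and $n$ is large. If the expectile of $\xi$ were at most $k-4\varepsilon$, then (3) would give $1\ge\varepsilon\exp(-2)(\kappa-1)\kappa^{\varepsilon'-1}$, which is false for large $n$. Since $e(\phi)^2\le Q(\phi)$, the lemma follows. ∎

*Proof of Theorem 4.1.* For any $c>0$, the function $\bar\alpha(v)^2+(1-c)(1-|v|^2)$ is continuous on the unit ball of $\mathbb R^d$, and attains its maximum 1 only on $\mathcal V$. Hence, uniformly in $p$,
$$\sup\{\bar\alpha(v)^2+(1-c)|z|^2:\operatorname{dist}(\phi,\mathcal V)\ge\varepsilon\}<1.\tag{10}$$
On $\mathcal V$ we have $k=1$. Thus Lemma 4.1, (9) and (10) prove the claim on population PECs. They also show that $Q^*\sim b^2$ and that Theorem 4.2 applies. With $h=Z_1/(b\sqrt m)$, that theorem reads
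$$b^{-2}\max_AQ_n(\mathbf Y\phi)=\max_AW+o_P(1+\gamma),\qquad W(\phi)=k(\phi)^2+(z^\top h)_+^2.\tag{11}$$
Let $D=I-\Sigma/\lambda$, so that $\delta I\preceq D\preceq I$. The quadratic form $\hat\gamma=h^\top D^{-1}h$ has mean $\gamma$ and variance at most $\gamma/(\delta mL)$. Hence $\hat\gamma=\gamma+o_P(1+\gamma)$.

Suppose $\limsup\gamma<1$. Since $(z^\top h)^2\le\hat\gamma\,z^\top Dz$, (9) gives, with high probability,
$$W(\phi)\le\bar\alpha(v)^2+|z|^2-(1-\hat\gamma)z^\top Dz\le\bar\alpha(v)^2+(1-c)|z|^2$$
for some constant $c>0$. Apply (11) to $A=\mathcal V$ and to $A=\{\operatorname{dist}(\phi,\mathcal V)\ge\varepsilon\}$. Statement 1 follows from (10).

Suppose $\liminf\gamma>1$. Let $\mu$ be the largest eigenvalue of $\Sigma/\lambda+hh^\top$. Let $z_0$ be a corresponding unit eigenvector with $z_0^\top h\ge0$. The test vector $z=D^{-1}h$ satisfies $z^\top(hh^\top-D)z=\hat\gamma^2-\hat\gamma$ and $|z|^2\le\hat\gamma/\delta$. So with high probability,
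$$\mu-1\ge\delta(\hat\gamma-1)\ge c_0(1+\gamma)$$
for a constant $c_0>0$. The error in (11) is therefore $o_P(\mu-1)$. By (9),
$$W(\phi)\le1+(\mu-1)|z|^2.\tag{12}$$

If $\beta\le2$, then $\theta=1$ and $W(0,z_0)=\mu$. On $\{|v|\ge\varepsilon\}$, (12) gives $W\le\mu-\varepsilon^2(\mu-1)$. Applying (11) to this set and to the whole sphere proves statement 3, and hence statement 2 for $\beta\le2$.

If $\beta>2$, then $1/\beta=\theta/2$. Take $v_0\in\mathcal V$, a small $a>0$, and $\phi=(\sqrt{1-a^2}\,v_0,az_0)$. The choice $t=1-a^2s(z_0)^2/\theta^2$ gives
$$k(\phi)\ge1-\frac{a^2}2+\frac{a^2s(z_0)^2}{2\theta}-C_\beta a^4.$$
Consequently $W(\phi)\ge1+a^2(\mu-1)-C'_\beta a^4$. Fix $a$ with $C'_\beta a^2\le c_0/2$. Then $\max W\ge1+a^2(\mu-1)/2$ with high probability. By (11) and (12), $|\hat z|^2>a^2/3$ with high probability. ∎

## 5 Gaussian data

### 5.1 Review of PCA

Let $Y$ be Gaussian with covariance eigenvalues $\lambda_1>\lambda_2\ge\cdots$, where $\lambda_2\le(1-\delta)\lambda_1$. Suppose for a moment that $\lambda_1$ is fixed, the other eigenvalues equal 1, and $p/n\to\rho\in(0,1)$. Paul (2007) showed that the squared cosine between the first sample and population components tends to
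$$\frac{\{1-\rho/(\lambda_1-1)^2\}_+}{1+\rho/(\lambda_1-1)}.$$
Classical PCA thus deteriorates continuously as the dimension grows.

### 5.2 An analogue for expectiles

For Gaussian data, the population PEC is the first classical component at every level. Let $\vartheta\in[0,\pi/2]$ be the angle between this axis and $\hat\phi$. Put
$$r=\sum_{j\ge2}\frac{\lambda_j}{\lambda_1-\lambda_j},$$
which is, up to one term, the relative rank of Jirak and Wahl (2023). Rescale so that $\lambda_1=1$. Theorem 4.1 applies with $d=1$, $\beta=2$, $\lambda=1$ and $\gamma=r/(2mL)$.

**Corollary 5.1.** *Assume (5). In probability, $\cos\vartheta\to1$ if $\limsup r/(2mL)<1$, and $\cos\vartheta\to0$ if $\liminf r/(2mL)>1$.*

### 5.3 Statistical properties

We now find the size of the error below the threshold.

**Theorem 5.1.** *Assume (5), $r\to\infty$ and $\limsup\gamma<1$. Then $\sin^2\vartheta$ has exact order $r/(mL^2)$, meaning that the ratio and its reciprocal are both $O_P(1)$. If $\gamma\to0$, then*
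$$\sin^2\vartheta=\frac{1+o_P(1)}{2n(1-\tau)\log^2(1-\tau)}\sum_{j\ge2}\frac{\lambda_1\lambda_j}{(\lambda_1-\lambda_j)^2}.$$

This formula alone would suggest consistency until $r$ is of order $mL^2$. In fact the estimator collapses at $r=2mL$, although its squared error is only of order $1/L$ at any fixed fraction of that value.

For the proof we need two lemmas. Let $x\in\mathbb R^n$ be the single column of $\mathbf X$. Write $e$ for the expectile of $G$, and put $\hat e=\hat e(x)$, $u=u(x)$ and $D=I-\Sigma$.

**Lemma 5.1.** *We have $e^2\sim2L$, $\hat e-e=o_P(1/e)$, $Q_n(x)=e^2+3+o_P(1)$ and $m|u|^2=2+o_P(1)$. If $|s_n(G)|\le o(1/e)(1+|G|)$ and $G$ is independent of $x_1$, then*
$$n\,\mathsf E\big[G^j\mathbf 1\{x_1>e+s_n(G)\}\big]\sim me^2\,\mathsf EG^j,\qquad j=0,2,4.\tag{13}$$

*Proof.* By (3), $e\to\infty$. Let $\Phi$ be the normal distribution function. For $a=e+c/e$ with $c$ bounded, Mills' expansion gives
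$$\mathsf E[(G-a)^j\mathbf 1\{G>a\}]\sim j!\,\Phi'(e)\exp(-c)/e^{j+1},\qquad j=0,1,2.$$
So (3) yields $\kappa\Phi'(e)\sim e^3$. Hence $e^2\sim2L$ and $\kappa\mathsf P(G>e)\sim e^2$. The normal hazard rate is at most $e+1$ on $(-\infty,e]$, so $\mathsf P(G>e+s)\le\mathsf P(G>e)\exp\{(e+1)|s|\}$. Dominated convergence proves (13).

For fixed $c$, the variable $\Psi(a)$ in (2) has mean $e\{\exp(-c)-1+o(1)\}$ and variance $O(1/m)$. Taking small $c$ of either sign gives $\hat e-e=o_P(1/e)$.

The variable $|(x-a)_+|$ has variance at most 1 and second moment asymptotic to $2m\exp(-c)$. By monotonicity in $a$, $|(x-\hat e)_+|^2/m\to2$ in probability. Also $|x-\hat e|^2/n=e^2+1+o_P(1)$, and $e^2/\kappa\to0$. The remaining claims follow from the definitions of $Q_n$ and $u$. ∎

**Lemma 5.2.** *Let $\gamma$ be bounded and put $\Delta=e^2z^\top Dz$. Uniformly over unit $\phi$,*
$$Q_n(\mathbf Y\phi)-Q_n(x)\le-(1-\gamma)\Delta+\sqrt{8\gamma\Delta}+o_P(1)(1+\Delta).$$

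*Proof.* We have $\mathsf E|Y|^2\le1+r=O(mL)$. Hence $e|\bar Y|=o_P(1)$, and (4) applied to $\mathbf Y$ gives $\|\mathbf Y\|^2/n\le1+o_P(1)$. So, uniformly in $\phi$ and $0\le a\le e$,
$$Q_n(\mathbf Y\phi)\le a^2+1+|(\mathbf Y\phi-a)_+|^2/m+o_P(1).$$
Fix $\varepsilon\in(0,1)$ and consider the nonempty sets $B_j=\{j\varepsilon\le\Delta<(j+1)\varepsilon\}$, $j\ge0$. On $B_j$ we have $\mathrm{Var}(\phi^\top Y)\le\sigma_j^2=1-j\varepsilon/e^2$. By Cauchy–Schwarz,
$$\mathsf E\sup_{B_j}\phi^\top Y_1\le1+\sqrt{(j+1)\varepsilon r}/e.$$
Apply Lemma 2.1 to $\mathbf Y$ with $a=e\sigma_j$ and $f(y)=|(y-a)_+|$. Here $\mathsf Ef(\sigma_jg)\le\mathsf E|(g-e)_+|\le\sqrt{\{2+o(1)\}m}$.

Allow a deviation of $\varepsilon\sqrt{m(j+1)}$ on $B_j$. The failure probabilities sum to at most $2\sum_j\exp\{-\varepsilon^2m(j+1)/2\}\to0$. Thus with high probability, for all $j$ and all $\phi\in B_j$,
$$|(\mathbf Y\phi-a)_+|/\sqrt m\le\sqrt2+o(1)+\{\sqrt\gamma+\sqrt\varepsilon+o(1)\}\sqrt{\Delta+\varepsilon}.$$
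Since $a^2\le e^2-\Delta+\varepsilon$ and $Q_n(x)=e^2+3+o_P(1)$, the claim holds with high probability with error $C\sqrt\varepsilon(1+\Delta)$. Let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 5.1.* By passing to subsequences, we may assume $\gamma\to\gamma_0\in[0,1)$. The vector $\zeta=\mathbf Z^\top u/|u|$ is $\mathrm N(0,\Sigma)$ and independent of $x$. Since $\operatorname{tr}\Sigma\ge\delta r\to\infty$, both $|\zeta|^2$ and $|D^{-1}\zeta|^2$ equal their means times $1+o_P(1)$. By Proposition 2.1(3) and Lemma 5.1,
$$Q_n(\mathbf Y\hat\phi)-Q_n(x)\ge2\delta\gamma_0-o_P(1).$$
If $\gamma_0>0$, Lemma 5.2 confines $\Delta(\hat\phi)$ to a fixed compact subset of $(0,\infty)$ with high probability. So $\sin^2\vartheta=|\hat z|^2$ has exact order $1/L$, as claimed.

Now let $\gamma_0=0$, so that $r=o(me^2)$. Lemma 5.2 gives $\Delta(\hat\phi)=o_P(1)$. Thus $\hat\phi$ is a positive multiple of $(\pm1,\tilde z)$ with $|\tilde z|=\tan\vartheta=o_P(1/e)$. We argue on the event that the sign is $+$. On the other event, replace $x$ by $-x$.

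Define $z_0=e^{-2}|u|D^{-1}\zeta$. By Lemma 5.1,
$$|z_0|^2=\{1+o_P(1)\}\frac{\operatorname{tr}(\Sigma D^{-2})}{2mL^2}=o_P(e^{-2}).$$
It therefore suffices to show that $|\tilde z-z_0|=o_P(|z_0|)$. Choose a deterministic $t=o(1/e)$ which bounds $|\tilde z|$, $|z_0|$ and $|\hat e-e|$ with high probability. We estimate the remainder
$$F(\xi)=Q_n(x+\xi)-Q_n(x)-2u^\top\xi .$$

*Upper bound on $F$.* Let $f(\xi)$ be the distance from $\xi$ to the box $\{|\xi_i|\le(e-t-x_i)_+\text{ for all }i\}$. This function is convex and 1-Lipschitz, with $f(0)=0$. For real $y$ and $w$,
$$(y+w)_+^2-y_+^2-2y_+w\le(|w|-y_-)_+^2 .$$
Using $a=\hat e\ge e-t$ in (1), we obtain $F(\xi)\le|\xi|^2/n+f(\xi)^2/m$.

Simultaneously for all $\sigma\le t$, (13) and Chebyshev's inequality give
$$\mathsf E_gf(\sigma g)^2\le\sigma^2\sum_i\mathsf E_g\big[g_i^2\mathbf 1\{x_i>e-t(1+|g_i|)\}\big]=\sigma^2me^2\{1+o_P(1)\}.$$
Split the sphere $|z|=t$ into a bounded number of cells on which $\sigma(z)$ varies by at most $\varepsilon t$. Lemma 2.1, applied conditionally on $x$, gives uniformly on this sphere
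$$f(\mathbf Zz)\le\{\sigma(z)+\varepsilon t\}e\sqrt m\,\{1+o_P(1)\}+t\sqrt r+O_P(t).$$
Let $\varepsilon\downarrow0$, and extend to the ball using $f(c\xi)\le cf(\xi)$ for $0\le c\le1$. Since $\|\mathbf Z\|^2=O_P(n)$, we conclude that
$$F(\mathbf Zz)\le e^2\{z^\top\Sigma z+o_P(1)|z|^2\}\quad\text{uniformly in }|z|\le t.\tag{14}$$

*Lower bound at $z_0$.* Let $\zeta'$ be a copy of $\zeta$ independent of the data. Put $\mathbf Z'=\mathbf Z+u(\zeta'-\zeta)^\top/|u|$. This matrix has the law of $\mathbf Z$ and is independent of $(x,\zeta)$. With $\sigma_0=\sigma(z_0)$, we may therefore write $\mathbf Zz_0=\sigma_0g+\varrho$. Here $g=\mathbf Z'z_0/\sigma_0$ is standard Gaussian and independent of $(x,\zeta)$, and $|\varrho|=O_P(\sqrt r\,|z_0|)$.

Let $J=\{i:x_i>e+t(2+|g_i|)\}$, and let $\bar g$ be the average of the $g_i$ over $J$. By (13), symmetry and Chebyshev's inequality,
$$\bar g=o_P(1),\qquad\sum_{i\in J}(g_i-\bar g)^2=me^2\{1+o_P(1)\}.$$
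Set $w_i=\sigma_0(g_i-\bar g)/m$ on $J$ and $w_i=0$ elsewhere. Then $\sum_iw_i=0$. With high probability, $u_i=(x_i-\hat e)/m>0$ and $u_i+w_i>0$ on $J$. Proposition 2.1(2), applied to $u+w$, gives
$$F(\mathbf Zz_0)\ge2w^\top\mathbf Zz_0-m|w|^2=m|w|^2+2w^\top\varrho=e^2\{\sigma_0^2+o_P(1)|z_0|^2\}.\tag{15}$$

*Conclusion.* By homogeneity, $\tilde z$ maximizes $N(z)/(1+|z|^2)$, where
$$N(z)=2u^\top\mathbf Zz+F(\mathbf Zz)-Q_n(x)|z|^2 .$$
Since $\mathbf Z^\top u=e^2Dz_0$, (14) and (15) give
$$e^{-2}N(\tilde z)\le z_0^\top Dz_0-(\tilde z-z_0)^\top D(\tilde z-z_0)+o_P(1)|\tilde z|^2,$$
$$e^{-2}N(z_0)\ge\{1-o_P(1)\}z_0^\top Dz_0 .$$
With high probability $N(z_0)>0$, and then $N(\tilde z)\ge N(z_0)/(1+|z_0|^2)$. Hence $\delta|\tilde z-z_0|^2\le o_P(1)(|\tilde z|^2+|z_0|^2)$, which implies $|\tilde z-z_0|=o_P(|z_0|)$. ∎

## 6 Summary

We extended the consistency theorem for principal expectile components to growing dimension and extreme levels, and showed where consistency stops. At a fixed level the condition is $\operatorname{tr}\Sigma=o(n)$. At extreme levels there is a sharp threshold at $\gamma=1$. For signals with Weibull index $\beta\le2$, the estimator jumps there from consistency to orthogonality. For Gaussian data we found the order of the error below the threshold, and its leading constant when $\gamma\to0$.

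The results concern global maximizers, a signal of fixed dimension, and Gaussian noise. We have not treated the critical case $\gamma\to1$, non-Gaussian noise, or power-law signals at extreme levels.

## References

Adler, R. and J. Taylor (2007): *Random Fields and Geometry*, Springer.

Auffinger, A., G. Ben Arous, and S. Péché (2009): "Poisson convergence for the largest eigenvalues of heavy tailed random matrices," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 45, 589–610.

Baik, J., G. Ben Arous, and S. Péché (2005): "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Annals of Probability*, 33, 1643–1697.

Bartl, D. and S. Mendelson (2022): "Structure preservation via the Wasserstein distance," arXiv:2209.07058.

Bickel, P., G. Kur, and B. Nadler (2018): "Projection pursuit in high dimensions," *Proceedings of the National Academy of Sciences*, 115, 9151–9156.

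Boedihardjo, M. (2024): "Sharp bounds for max-sliced Wasserstein distances," arXiv:2403.00666.

Boucheron, S., G. Lugosi, and P. Massart (2013): *Concentration Inequalities*, Oxford University Press.

Butsch, L. and V. Fasen-Hartmann (2025): "Estimation of the number of principal components in high-dimensional multivariate extremes," arXiv:2505.22437.

Chevet, S. (1978): "Séries de variables aléatoires gaussiennes à valeurs dans $E\hat\otimes_\varepsilon F$," *Séminaire sur la Géométrie des Espaces de Banach*, exposé 19.

Drees, H. and A. Sabourin (2021): "Principal component analysis for multivariate extremes," *Electronic Journal of Statistics*, 15, 908–943.

Gordon, Y. (1985): "Some inequalities for Gaussian processes and applications," *Israel Journal of Mathematics*, 50, 265–289.

Jirak, M. and M. Wahl (2023): "Relative perturbation bounds with applications to empirical covariance operators," *Advances in Mathematics*, 412, 108808.

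Newey, W. and J. Powell (1987): "Asymmetric least squares estimation and testing," *Econometrica*, 55, 819–847.

Paul, D. (2007): "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model," *Statistica Sinica*, 17, 1617–1642.

Tran, N. M., P. Burdejová, M. Osipenko, and W. K. Härdle (2019): "Principal component analysis in an asymmetric norm," *Journal of Multivariate Analysis*, 171, 1–21.

Tran, N. M., M. Osipenko, and W. K. Härdle (2014): "Principal component analysis in an asymmetric norm," arXiv:1401.3229.
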